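\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\G{{\mathcal G}}
\def\f{{\bf f}}
\def\g{{\bf g}}

\begin{document}

\title[Edge bounds for phase retrieval of vector fields]{Edge bounds for phase retrieval of vector fields on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Cheng and Sun gave a condition under which an $\R^d$-valued field on a graph of order $n$ is determined, up to an orthogonal matrix, by its magnitudes at vertices and its relative magnitudes along edges. The condition requires about $dn$ edges, while about $(d-1)n$ suffice for generic fields. In this paper, we study how much of this gap can be closed without genericity. For $d=3$ and $n\ge6$, a graph that determines all fields in general position has at least $(2+1/95)n-3$ edges, so the generic count is not attainable. For every $d\ge3$, there are graphs of bounded degree with $(d-1)n+O(n/\log n)$ edges that determine each field in general position with high probability after a random relabeling of the vertices, and the constant $d-1$ is optimal. For arbitrary fields, a deterministic procedure that selects edges adaptively needs exactly $dn-\binom{d+1}{2}$ of them in the worst case.
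\end{abstract}

\maketitle

\section{Introduction}

In phase retrieval, a signal is to be recovered from the magnitudes of linear measurements. Uniqueness for real frames was characterized by Balan, Casazza and Edidin \cite{BCE}, and complex vectors measured by real frames were studied in \cite{EL}. Chen, Cheng and Sun \cite{CCS} placed both problems in a theory for vector-valued functions.

One of their models, motivated by the velocities in a fleet of robots, is a vector field $\f=(\f_i)_{i\in V}$, $\f_i\in\R^d$, on a simple graph $\G=(V,E)$ of order $n$. We say that $\f$ is {\em determined on} $\G$ if every $\R^d$-valued field $\g$ with
\begin{equation}\label{data}
\|\g_i\|=\|\f_i\|,\ i\in V,\quad{\rm and}\quad \|\g_i-\g_j\|=\|\f_i-\f_j\|,\ (i,j)\in E,
\end{equation}
equals $U\f$ for an orthogonal matrix $U$. By \cite[Theorem 3.10]{CCS}, this holds when the $d$-simplices that $\f$ spans on complete subgraphs cover $V$ and are connected through common facets with linearly independent vertices, see \cite{CWX} for a refinement when $d=2$. The first simplex has $\binom{d+1}2$ edges and each further vertex brings $d$ more, so such a graph has at least
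\begin{equation}\label{simplexcount}
dn-\binom{d+1}{2}
\end{equation}
edges. On the other hand, a field is a framework on the cone over $\G$, and in rigidity theory it is known that, for $d\ge2$ and $n>d$, generic fields need exactly
\begin{equation}\label{genericcount}
(d-1)n-\binom d2+1
\end{equation}
edges, see \cite{CW,H,KM}. We ask how far \eqref{simplexcount} can be lowered towards \eqref{genericcount} for fields that are not generic. A field is in {\em general position} if any $d$ of its vectors are linearly independent.

In the first part of this paper, one graph has to serve all fields in general position. For $d=2$, this is the circular counterpart of placing distinct points on a line. Damaschke \cite{D03} showed that $8n/5+O(1)$ distances suffice there. A lower bound $\lceil 3(n-1)/2\rceil$ follows from the theory of matching cuts \cite{BFP,PP}, see also \cite{BT}. These results use that each edge on the line has only two possible directions. For $d\ge3$, we know of no earlier lower bound beyond \eqref{genericcount}. We prove that for $d=3$ the generic count must be exceeded by a positive multiple of $n$, and that the same is true for planar point sets with no three points collinear.

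In the second part, the field is in general position and the vertices are labeled at random. We show that $(d-1+o(1))n$ edges are then necessary and sufficient for every $d\ge3$. Earlier results for a fixed nongeneric configuration use $O(n\log n)$ independent random edges, under a weaker nondegeneracy assumption \cite[Theorem 3]{BT}, or $(1+o(1))n$ queries on the line made in two adaptive rounds \cite{D06}.

In the third part, the field is arbitrary and the edges are selected one after another by a deterministic procedure. Here \eqref{simplexcount} cannot be lowered by a single edge.

The three settings are treated in Sections \ref{fixed.sec}, \ref{random.sec} and \ref{adaptive.sec}. The proofs are given in Section \ref{proofs.sec}.

\section{Fields in general position on a fixed graph}\label{fixed.sec}

We call a graph {\em $d$-determining} if every $\R^d$-valued field in general position is determined on it. Adding edges preserves this property. Denote by $e_d(n)$ the least number of edges of a $d$-determining graph of order $n$. In Section \ref{null.sec} we give a criterion for the existence of ambiguous fields, and in Sections \ref{lower.sec} and \ref{upper.sec} we bound $e_d(n)$.

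\subsection{Null systems}\label{null.sec}
For $w=(x,y)$ and $w'=(x',y')$ in $\R^d\times\R^d$, set
$$[w,w']=\langle x,y'\rangle+\langle x',y\rangle .$$
A family $(w_i)_{i\in V}$ is a {\em null system} on $\G$ if
\begin{equation}\label{null}
[w_i,w_i]=0,\ i\in V,\quad{\rm and}\quad [w_i,w_j]=0,\ (i,j)\in E .
\end{equation}
It is {\em trivial} if $[w_i,w_j]=0$ for all $i,j\in V$. Nontrivial null systems correspond to the decompositions $f=u+v$ in \cite[Theorem 3.2]{CCS}, and to infinitesimal flexes in rigidity theory. The next result shows that general position need only be checked in $\R^{2d}$, see Section \ref{null.pf} for the proof.

\begin{prop}\label{null.prop}
Let $\G$ have order $n\ge d$. If $\G$ has a nontrivial null system in which any $d$ vectors are linearly independent, then $\G$ is not $d$-determining.
\end{prop}

For $d=3$, a null system of nonzero vectors consists of the Pl\"ucker coordinates of lines in space, where neighboring lines meet, cf. \cite{R}. This picture guides our constructions, but the proofs do not depend on it.

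\subsection{A lower bound in dimension three}\label{lower.sec}
For $d=3$, the generic count \eqref{genericcount} is $2n-2$. Our main result is the following.

\begin{thm}\label{lower.thm}
For all $n\ge6$,
$$e_3(n)\ge\Big(2+\frac1{95}\Big)n-3 .$$
\end{thm}

A graph with about $2n$ edges either has many vertices of degree at most three or is almost $4$-regular. The next two propositions exclude these possibilities. They are proved in Sections \ref{three.pf} and \ref{four.pf}, and combined in Section \ref{lower.pf}.

\begin{prop}\label{three.prop}
Let $\G$ be a $3$-determining graph of order $n\ge6$ with $2n-3+k$ edges. Then $k\ge0$, all degrees are at least three, and the vertices of degree three are pairwise nonadjacent. If there are such vertices, their number is less than $5k$.
\end{prop}

\begin{prop}\label{four.prop}
A $3$-determining graph of order $n\ge6$ with all degrees at least four has at least $(2+1/27)n$ edges.
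\end{prop}

The bound also applies to the localization of planar networks, where no absolute magnitudes are given, see Section \ref{lower.pf}.

\begin{cor}\label{plane.cor}
Let $\G$ have $n\ge6$ vertices and fewer than $(2+1/95)n-3$ edges. Then there are noncongruent configurations $(p_i)_{i\in V}$ and $(q_i)_{i\in V}$ in $\R^2$ with the same edge lengths such that no three of the points $p_i$ are collinear.
\end{cor}

\subsection{An upper bound}\label{upper.sec}
For comparison, we record that about $n/2$ edges can be saved from \eqref{simplexcount}, see Section \ref{upper.pf}. The graphs are cones over graphs for $d=2$ that extend the small examples in \cite{D03}. We claim no novelty for the case $d=2$.

\begin{prop}\label{upper.prop}
If $d\ge2$ and $n\ge d+3$, then
$$e_d(n)\le\Big\lceil\Big(d-\frac12\Big)n-\frac{d^2-1}2\Big\rceil .$$
\end{prop}

\begin{remark}
Thus $e_3(n)/n$ lies asymptotically between $2+1/95$ and $5/2$. We expect the upper bound to be the true value in every dimension, but we have not proved this. For $d\ge4$, we obtain a linear excess over \eqref{genericcount} only for the graphs in Remark \ref{band.rem}.
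\end{remark}

\section{Fields in general position on a randomly labeled graph}\label{random.sec}

The ambiguous fields behind Theorem \ref{lower.thm} are built after the graph is known. We now fix the field first. Let $V=\{1,\ldots,n\}$, and set
$$Q_i=\{i,\ldots,i+d-1\},\quad 1\le i\le n-d+1.$$
The {\em band graph} is the union of the complete graphs on the sets $Q_i$. It has $(d-1)n-\binom d2$ edges. Given an integer $r\ge d$, put
$$i_j=\min(1+jr,\ n-d+1),\quad 0\le j\le\lceil(n-d)/r\rceil .$$
Let $\G_{n,r}$ be obtained from the band graph by making each set $Q_{i_{j-1}}\cup Q_{i_j}$ complete. This adds at most $d^2\lceil n/r\rceil$ edges, and all degrees are at most $4d-2$. The following theorem is proved in Section \ref{random.pf}.

\begin{thm}\label{random.thm}
Let $d\ge3$, $r\ge d$ and $n>r+d$.
\begin{itemize}
\item[(i)] Let $\f$ be any $\R^d$-valued field in general position, and let $\tau$ be a uniformly random permutation of $V$. Then $(\f_{\tau(i)})_{i\in V}$ is determined on $\G_{n,r}$ with probability at least
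$$1-\frac{2^r n}{(n-r-d)^2}.$$
\item[(ii)] There is a field in general position that is determined on no graph on $V$ with fewer than $(d-1)n-\binom d2$ edges.
\end{itemize}
\end{thm}

Taking $r=\lfloor\frac12\log_2n\rfloor$ gives the optimal leading constant.

\begin{cor}\label{random.cor}
Fix $d\ge3$. There are random graphs with $(d-1)n+O(n/\log n)$ edges and degrees at most $4d-2$ on which each field in general position is determined with probability $1-O(n^{-1/2})$, uniformly in the field. The constant $d-1$ cannot be decreased.
\end{cor}

\begin{remark}\label{band.rem}
The relabeling cannot be omitted in any dimension. Let $n>2d-2$, and let a $d$-determining graph consist of the band graph and $k$ further edges. If an interval $A$ of $2d-2$ vertices met none of these $k$ edges, then Lemma \ref{cut.lem}(ii) below would apply to $A$ and $V\setminus A$. Hence $2k\ge\lfloor n/(2d-2)\rfloor$.
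\end{remark}

\section{Arbitrary fields and adaptively selected edges}\label{adaptive.sec}

The hypothesis of \cite[Theorem 3.10]{CCS} can be checked from the measurements \cite[Remark 3.11]{CCS}, which suggests building the graph while measuring. An {\em adaptive procedure} receives all magnitudes $\|\f_i\|$ and then requests relative magnitudes one at a time. Each request is a function of the data received so far. The procedure must recover every $\R^d$-valued field up to an orthogonal matrix.

\begin{thm}\label{adaptive.thm}
Let $n\ge d\ge1$. The least worst-case number of requests of an adaptive procedure is $dn-\binom{d+1}2$.
\end{thm}

See Section \ref{adaptive.pf} for the proof. For points on a line, the corresponding value $2n-3$ is due to Damaschke \cite{D03}. Our proof adds a count of sign ambiguities to the coloring adversary known from learning partitions \cite{LM} and to the edge bound for uniquely colorable graphs \cite{X}.

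\section{Proofs}\label{proofs.sec}

We use throughout that \eqref{data} says that the Gram matrices of $\f$ and $\g$ agree on the diagonal and on $E$, and that $\g=U\f$ for an orthogonal $U$ exactly when they agree everywhere.

\subsection{Proof of Proposition \ref{null.prop}}\label{null.pf}
Write $w_i=(x_i,y_i)$. For a set $T$ of $d$ vertices, let $X_T$ and $Y_T$ be the matrices with columns $x_i$ and $y_i$, $i\in T$. By assumption, $Y_T$ is injective on $\ker X_T$. On a complement of this kernel, $QX_T$ can be prescribed arbitrarily by the choice of a $d\times d$ matrix $Q$. So $\det(QX_T+Y_T)$ is a nonzero polynomial in $Q$.

Choose $Q$ near the identity at which none of these polynomials vanishes. Write $Q=P^TP+S$ with $P$ invertible and $S$ skew-symmetric, and set
$$\f_i=Px_i+P^{-T}(y_i+Sx_i),\qquad \g_i=Px_i-P^{-T}(y_i+Sx_i).$$
Since $\f_i=P^{-T}(Qx_i+y_i)$, the field $\f$ is in general position. Moreover,
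$$\langle\f_i,\f_j\rangle-\langle\g_i,\g_j\rangle=2[w_i,w_j],\quad i,j\in V.$$
Hence $\f$ is not determined on $\G$. \qed

\subsection{Proof of Proposition \ref{three.prop}}\label{three.pf}
We need three lemmas. The first two will be used again in Section \ref{four.pf}. Given a partition $V=A\cup B$, its {\em cross graph} has vertex set $V$ and consists of the edges between $A$ and $B$.

\begin{lem}\label{cut.lem}
Let $d\ge2$. A graph $\G$ is not $d$-determining in either of the following cases.
\begin{itemize}
\item[(i)] It has a separating set of at most $d-1$ vertices.
\item[(ii)] Its order exceeds $2d-2$, and there is a partition $V=A\cup B$ into nonempty sets such that each component of the cross graph has at most $d-1$ vertices in $A$ and at most $d-1$ in $B$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Take a field in general position and a hyperplane that contains the vectors on the separating set and no others. Reflect one side of the separation in this hyperplane.

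(ii) Give distinct angles $\theta_C\in(0,\pi/2)$ to the components $C$ of the cross graph. Put $\theta_i=\theta_C$ on $C\cap A$, $\theta_i=\theta_C+\pi/2$ on $C\cap B$, and
$$\f_i=(\cos\theta_i,\sin\theta_i,h_i),\quad h_i\in\R^{d-2}.$$
Any $d$ of the planar parts span $\R^2$, so $\f$ is in general position for generic $h_i$. Let $\g$ be obtained by negating the planar parts on $A$. The inner product at $i,j$ changes exactly when $i$ and $j$ lie on different sides and in different components. No edge is such a pair. Such a pair exists, as otherwise the cross graph would be connected and $n\le2d-2$.
\end{proof}

From here until the end of Section \ref{lower.pf}, we have $d=3$. Given a set $B$ of vertices, choose generic vectors $x_b\in\R^3$ and put
\begin{equation}\label{base}
w_b=(x_b,0),\quad b\in B .
\end{equation}
For a pair $\sigma\subset B$, let $(p_\sigma,1)$, $p_\sigma\in\R^2$, be the normal vector of the plane spanned by $x_b$, $b\in\sigma$. Any three of the $x_b$ are independent, and the following hold.
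\begin{itemize}
\item[(P1)] The points of two different pairs differ in both coordinates.
\item[(P2)] The points of three different pairs with empty intersection are not collinear.
\end{itemize}
Property (P1) holds after a generic change of coordinates. For (P2), it suffices to find one choice of the $x_b$ that gives independent normals to the pairs $\sigma_1,\sigma_2,\sigma_3$. Take $x_b$ generic subject to $x_b\perp e_i$ whenever $b\in\sigma_i$. No $b$ has three constraints, and no two have the same two constraints. So the normal for $\sigma_i$ is the coordinate vector $e_i$.

\begin{lem}\label{cycle.lem}
Let $A\subset V$ induce an edge or a cycle, and let the neighbors of each $a\in A$ in $B=V\setminus A$ form a pair $\sigma_a$. Then $\G$ is not $3$-determining in either of the following cases.
\begin{itemize}
\item[(i)] The pairs $\sigma_a$, $a\in A$, are distinct.
\item[(ii)] $A$ induces a cycle, and any three consecutive vertices have distinct pairs with empty intersection.
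\end{itemize}
\end{lem}

\begin{proof}
Use \eqref{base}, write $p_a=p_{\sigma_a}$, and for $q_a\in\R^2$ set
$$w_a=\big((q_a,-\langle q_a,p_a\rangle),\ (p_a,1)\big),\quad a\in A.$$
For $b\in B$ we have $[w_a,w_b]=0$ exactly when $b\in\sigma_a$. For $a,a'\in A$,
$$[w_a,w_{a'}]=-\langle q_a-q_{a'},p_a-p_{a'}\rangle .$$
Let $L$ be the linear space of all $q=(q_a)_{a\in A}$ for which this expression vanishes on the edges inside $A$. Since $|B|\ge3$, each $q\in L$ gives a nontrivial null system.

Comparing second components, we see that three of its vectors can be dependent only in the following situations.
\begin{itemize}
\item[(a)] They belong to $a,a',a''\in A$ with distinct collinear points. They are independent if $q_a=q_{a''}\ne q_{a'}$.
\item[(b)] They belong to $a,a'\in A$ with $p_a=p_{a'}$ and to a third vertex, which lies in $B$ or has another point. They are independent if $q_{a'}-q_a$ avoids a certain line.
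\item[(c)] They belong to $a,a',a''\in A$ with the same point. They are independent if $q_{a'}-q_a$ and $q_{a''}-q_{a'}$ are independent.
\end{itemize}
None of these occurs if $A$ is an edge, so let $A$ be a cycle. Let $\rho$ be the rotation by $\pi/2$. Along an edge, the increment of $q$ may be any multiple of $\rho$ times the increment of $p$. The only other restriction is that the increments around the cycle add up to zero.

In (a), let $e$ be the direction of the line through the three points. We can give the three arcs between these vertices the total increments $\rho e$, $-\rho e$ and $0$. Situations (b) and (c) occur only in case (ii). There, every arc between two vertices with the same point contains three consecutive vertices, so by (P2) its total increment can be any vector in $\R^2$.

Thus each triple is independent for some $q\in L$, and hence all triples are independent for generic $q\in L$. Now apply Proposition \ref{null.prop}.
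\end{proof}

The next lemma is the main step. A vertex of degree three can follow a given flex if it is placed on a certain conic, as in the classical example of $K_{3,3}$ \cite{BR}. The difficulty is that the conics may split and force many vertices into the same plane.

\begin{lem}\label{insert.lem}
Let $\G$ be $3$-determining with $2n-3+k$ edges, and let $J$ be a nonempty set of pairwise nonadjacent vertices of degree three. Suppose that there are a set $S\subset V$ and an injective map $c:J\to S$ such that each $v\in J$ is adjacent to $c(v)$ and to some vertex outside $S$. Then $|J|\le k$.
\end{lem}

\begin{proof}
Suppose that $|J|>k$. Let $V_0=V\setminus J$, and fix $x_i\in\R^3$, $i\in V_0$, in general position. On the graph induced by $V_0$, \eqref{null} is a system of $3|V_0|-3+k-|J|$ linear equations in the vectors $y_i$. The trivial solutions are $y_i=Kx_i$ with $K$ skew-symmetric, and they form a space of dimension three. Hence there is a nontrivial null system $w_i=(x_i,y_i)$ on $V_0$. Any three of its vectors are independent. We extend it to $J$ keeping this property, which contradicts Proposition \ref{null.prop}.

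Let $\pi(x,y)=x$. For $v\in J$ with neighbors $u_1,u_2,u_3$, set
$$P_v=\{w:\ [w,w_{u_l}]=0,\ l=1,2,3\}.$$
Since the $x_{u_l}$ form a basis, $\pi$ maps $P_v$ bijectively onto $\R^3$. If $w\in P_v$ and $\pi w=\sum_l\alpha_lx_{u_l}$, then
\begin{equation}\label{conic}
[w,w]=-2\sum_{l<l'}\alpha_l\alpha_{l'}[w_{u_l},w_{u_{l'}}].
\end{equation}
We must choose $w_v$ in the zero set $Z_v\subset P_v$ of this form.

If none or all of the three coefficients in \eqref{conic} vanish, then $Z_v$ is the cone over a nondegenerate real conic or is all of $P_v$. It is then not covered by finitely many planes, and we call $v$ {\em free}.

Otherwise $Z_v$ is a union of two planes, and their images under $\pi$ cover $x_{u_1},x_{u_2},x_{u_3}$. In this case at most one $w_{u_l}$ belongs to $P_v$. If $w_{u_l}\in P_v$, then \eqref{conic} does not involve $\alpha_l$, and so $w_{u_l}$ lies in both planes.

For each $v$ that is not free, we select a neighbor $\ell(v)$ with $w_{\ell(v)}\notin P_v$. If $w_{c(v)}\notin P_v$, take $\ell(v)=c(v)$. If $w_{c(v)}\in P_v$, take a neighbor outside $S$. Let $\Lambda_v$ be a plane in $Z_v$ with $x_{\ell(v)}\in\pi\Lambda_v$. We claim that every plane $\Lambda$ arising in this way satisfies
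\begin{equation}\label{capacity}
\#\{i\in V_0:\ w_i\in\Lambda\}+\#\{v:\ \Lambda_v=\Lambda\}\le2 .
\end{equation}
Indeed, $\pi\Lambda$ contains at most two of the vectors $x_i$, $i\in V_0$. It contains $x_i$ for each $i$ in the first set, and $x_{\ell(v)}$ for each $v$ in the second. No such $\ell(v)$ lies in the first set, since $w_{\ell(v)}\notin P_v$. It remains to exclude $\ell(v)=\ell(v')$ for distinct $v,v'$ in the second set. As $c$ is injective, this common vertex would lie outside $S$. Then $w_{c(v)},w_{c(v')}\in\Lambda$, and $\pi\Lambda$ would contain the vectors at the three distinct vertices $c(v)$, $c(v')$ and $\ell(v)$. This proves \eqref{capacity}.

We now treat the vertices that are not free one at a time. Choose $w_v\in\Lambda_v$ outside all planes $\Lambda_{v'}\ne\Lambda_v$ and outside all planes spanned by two vectors chosen earlier, including those on $V_0$. This is possible, because $\Lambda_v$ contains at most one earlier vector by \eqref{capacity} and the first requirement. Finally, for each free $v$, choose $w_v\in Z_v$ outside all planes spanned by two earlier vectors. This is the required extension.
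\end{proof}

\begin{proof}[Proof of Proposition \ref{three.prop}]
All degrees are at least three by Lemma \ref{cut.lem}(i). Suppose that two vertices of degree three are adjacent. If their pairs of other neighbors coincide, Lemma \ref{cut.lem}(i) applies, and otherwise Lemma \ref{cycle.lem}(i) applies. So the vertices of degree three are pairwise nonadjacent.

Fix $(x_i)_{i\in V}$ in general position. By Proposition \ref{null.prop}, the $3n-3+k$ linear equations \eqref{null} in $(y_i)$ have only trivial solutions. So their rank is $3n-3$, and their linear dependencies form a space of dimension $k$. In particular, $k\ge0$.

Let $I\ne\emptyset$ be the set of vertices of degree three, and let $N$ be the set of their neighbors. The $3|I|$ edges at $I$ form a bipartite graph $\Gamma$ on $I\cup N$, say with $\gamma$ components. Each component has a three-dimensional space of trivial solutions. Thus the $4|I|+|N|$ equations belonging to $\Gamma$ have rank at most $3(|I|+|N|)-3\gamma$. They have at most $k$ independent dependencies, which gives
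\begin{equation}\label{stress}
|I|\le k+2|N|-3\gamma .
\end{equation}

We next color $N$ red and blue, one component of $\Gamma$ at a time. Select a vertex of $I$ and color its three neighbors, using both colors. While the component has uncolored vertices in $N$, select a vertex of $I$ that has both colored and uncolored neighbors. If two neighbors are uncolored, give them different colors. If one is uncolored, give it the color opposite to that of a colored neighbor. Every selected vertex has neighbors of both colors.

Let $J_{\rm red}$ consist of the selected vertices at whose step a new red vertex appeared, and define $J_{\rm blue}$ likewise. Then
$$|J_{\rm red}|+|J_{\rm blue}|=|N|-\gamma.$$
Lemma \ref{insert.lem} applies to both sets, with $S$ the color class and $c(v)$ a vertex that received this color at the step of $v$. Hence $|N|\le2k+\gamma$, and \eqref{stress} yields $|I|\le5k-\gamma$.
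\end{proof}

\subsection{Proof of Proposition \ref{four.prop}}\label{four.pf}
Let $D$ be the set of vertices of degree four, and let $X$ consist of the vertices in $D$ whose neighbors all lie in $D$. We show in three steps that $X$ induces a forest.

\smallskip
{\bf Step 1}: {\em No vertex of $X$ lies in a triangle.}

Such a triangle $\{a_1,a_2,a_3\}$ would be contained in $D$. Let $\sigma_l$ be the pair of neighbors of $a_l$ outside the triangle. By Lemma \ref{cycle.lem}(i), we may assume that $\sigma_1=\sigma_2=\{s,s'\}$. If $\sigma_3=\sigma_1$, this pair separates $\G$. If $\sigma_3\cap\sigma_1=\emptyset$, Lemma \ref{cut.lem}(ii) applies to the triangle.

So let $\sigma_3=\{s,s''\}$ with $s''\ne s'$. Then $s$ has a neighbor in $X$, and hence $s\in D$. Each vertex of $A=\{a_1,a_2,a_3,s\}$ has exactly one neighbor outside $A$. If that of $s$ is $s'$, then $\{s',a_3\}$ separates $\G$. Otherwise Lemma \ref{cut.lem}(ii) applies to $A$. Every case is a contradiction.

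\smallskip
{\bf Step 2}: {\em No two vertices of $X$ have the same neighbors.}

Suppose that $a,a'\in X$ both have the neighbors $b_1,\ldots,b_4$. These lie in $D$ and are pairwise nonadjacent by Step 1. Let $\sigma_l$ be the pair of neighbors of $b_l$ other than $a,a'$. If two of the pairs coincide, say $\sigma_1=\sigma_2$, then Lemma \ref{cut.lem}(ii) applies to $\{a,a',b_1,b_2\}$.

Otherwise use \eqref{base} on $B=V\setminus\{a,a',b_1,\ldots,b_4\}$, write $p_{\sigma_l}=(\xi_l,\eta_l)$, and set
$$w_a=(e_2,e_1),\quad w_{a'}=(0,e_2),\quad
w_{b_l}=\big((-\eta_l,0,\xi_l\eta_l),\ (\xi_l,\eta_l,1)\big).$$
This is a null system on $\G$. By (P1),
\begin{equation}\label{skew}
[w_a,w_{a'}]=1,\qquad [w_{b_l},w_{b_{l'}}]=(\xi_l-\xi_{l'})(\eta_l-\eta_{l'})\ne0,\ \ l\ne l'.
\end{equation}
The second components of these six vectors are pairwise independent, so a dependent triple contains no vertex of $B$. The plane spanned by a dependent triple would therefore contain three distinct null lines, and the form would vanish on it. But every triple from the six vectors contains a pair listed in \eqref{skew}. So any three vectors are independent, contrary to Proposition \ref{null.prop}.

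\smallskip
{\bf Step 3}: {\em The set $X$ induces a forest.}

Otherwise $X$ contains an induced cycle $A$. By Step 1, consecutive vertices have disjoint pairs $\sigma_a$ of outside neighbors. By Lemma \ref{cycle.lem}(ii), there are consecutive vertices $a,b,a'$ with $\sigma_a=\sigma_{a'}$. Take $s\in\sigma_a$. Then $a,b,a',s$ form a $4$-cycle in $D$.

By Step 1, this $4$-cycle is induced, and its adjacent vertices have disjoint pairs of outside neighbors. By Step 2, the pairs of $a$ and $a'$ are different. If the pairs of $b$ and $s$ were equal, then $s$ would have the same neighbors as $b$ and would lie in $X$, again contrary to Step 2. So Lemma \ref{cycle.lem}(i) applies to the $4$-cycle, a contradiction.

\smallskip
Now put $h=2|E|-4n=\sum_{v}(\deg v-4)$ and $Y=D\setminus X$. There are at most $h$ vertices outside $D$, and their degrees add up to at most $5h$. Hence $|Y|\le5h$. By Step 3, at least $2|X|$ edges leave $X$. They all end in $Y$, and each vertex of $Y$ receives at most three of them. Thus $|X|\le 15h/2$, and
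$$n\le h+5h+\frac{15}2h=27(|E|-2n).$$
This completes the proof. \qed

\subsection{Proofs of Theorem \ref{lower.thm} and Corollary \ref{plane.cor}}\label{lower.pf}
Let $\G$ be $3$-determining with $2n-3+k$ edges. Join its vertices of degree three in pairs by new edges. If one is left over, join it to any nonneighbor. By Proposition \ref{three.prop}, this is possible, adds at most $5k/2$ edges, and makes all degrees at least four. By Proposition \ref{four.prop},
$$2n-3+\frac72k\ge2n+\frac n{27}.$$
Hence $k\ge2n/189>n/95$, which proves the theorem.

The corollary follows by the standard passage from cones to affine frameworks, cf. \cite{CW}. We check that it preserves general position. By the theorem, there are fields $\f,\g$ with \eqref{data} and different Gram matrices, where $\f$ is in general position. After a rotation, $\f_i=(\f_i',z_i)$ with $\f_i'\in\R^2$ and $z_i\ne0$. For a unit vector $e$, put $t_i=z_i+\langle\g_i,e\rangle$. Each $t_i$, and the determinant of any three vectors $(\f_i',t_i)$, is an affine function of $e$ with nonzero constant term. Choose $e$ at which none of them vanishes, and rotate $\g$ so that $\g_i=(\g_i',t_i-z_i)$.

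Set $p_i=\f_i'/t_i$ and $q_i=\g_i'/t_i$. No three $p_i$ are collinear. Since the last coordinates of $\f_i/t_i$ and $\g_i/t_i$ add up to one,
$$\|p_i-p_j\|^2-\|q_i-q_j\|^2=-\frac{2}{t_it_j}\big(\langle\f_i,\f_j\rangle-\langle\g_i,\g_j\rangle\big).$$
This vanishes on all edges but not on all pairs. \qed

\subsection{Proof of Proposition \ref{upper.prop}}\label{upper.pf}
First let $d=2$ and $n=2m+3$ with $m\ge1$. Take a vertex $u$ and a path $v_1,\ldots,v_m$. Join $u$ to each $v_i$ by a path of length two through a new vertex. Add one more such path for $v_1$ and one more for $v_m$. The graph has $3(n-1)/2$ edges. For even $n$, add a further such path to the graph of order $n-1$.

Identify $\R^2$ with the complex plane. Let $\f$ be in general position and let $\g$ satisfy \eqref{data}. Attach to the vertex $i$ the point $(\g_i/\f_i,\ \g_i/\overline{\f_i})$ of the torus. These points are distinct, because the numbers $\f_i/\overline{\f_i}$ are. On an edge, $\g_i\overline{\g_j}$ equals $\f_i\overline{\f_j}$ or its conjugate. So adjacent vertices are {\em aligned}, in the sense that their points lie on a common horizontal or vertical line.

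Suppose that there is a maximal run of $l\ge1$ consecutive $v_i$ not aligned with $u$. At most $l+1$ lines pass through its points, and each contains just one point aligned with $u$. But the run has at least $l+2$ neighbors aligned with $u$, one for each of its vertices and one more at each end. This is impossible, so all vertices are aligned with $u$. Since the graph stays connected after removing $u$, all points lie on one line. Thus $\g$ is a unimodular multiple of $\f$ or of $\overline{\f}$.

For general $d$, take this graph on $n-d+2$ vertices and add a set $K$ of $d-2$ vertices adjacent to all others. This gives the stated number of edges. Let $\f$ be in general position and let $\g$ satisfy \eqref{data}. We may assume that $\g=\f$ on $K$. Then $\f$ and $\g$ have the same projections onto the span of $\f_i$, $i\in K$. The case $d=2$ applies to their projections onto its orthogonal complement. \qed

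\subsection{Proof of Theorem \ref{random.thm}}\label{random.pf}
(i) Write $\f$ also for the relabeled field. For $1\le i\le n-d$, let $H_i$ be the hyperplane spanned by $\f_{i+1},\ldots,\f_{i+d-1}$, and let $R_i$ be the reflection in $H_i$. These hyperplanes are distinct. We use the description of the solutions on a band graph by reflections, which is familiar in distance geometry \cite{LLMM}.

Let $\g$ satisfy \eqref{data} on $\G_{n,r}$. There are unique orthogonal matrices $U_i$ with $\g=U_i\f$ on $Q_i$, and $U_{i+1}$ equals $U_i$ or $U_iR_i$. The added edges give $U_{i_{j-1}}=U_{i_j}$. So if $\f$ is not determined, then
\begin{equation}\label{relation}
R_{a_1}R_{a_2}\cdots R_{a_m}=I
\end{equation}
for some $m\ge1$ and $a_1<\cdots<a_m<a_1+r$. Here $m\ge3$, as the reflections are distinct. There are at most $2^rn$ such sequences.

Fix one of them, and write $a=a_1$ and $b=a_m$. Condition on the vectors $\f_{a+2},\ldots,\f_{b+d-2}$. They determine $P=R_{a_2}\cdots R_{a_{m-1}}$ and the subspaces
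$$K={\rm span}\{\f_{a+2},\ldots,\f_{a+d-1}\},\qquad
K'={\rm span}\{\f_{b+1},\ldots,\f_{b+d-2}\}$$
of dimension $d-2$. Since $d\ge3$ and $b\ge a+2$, general position gives $K\ne K'$.

If \eqref{relation} holds, then $P=R_aR_b$, and the fixed space $F$ of $P$ is $H_a\cap H_b$. At least one of $K,K'$ differs from $F$. If $K\ne F$, then $H_a=K+F$ and $R_b=R_aP$. If $K'\ne F$, then $H_b=K'+F$ and $R_a=PR_b$. So \eqref{relation} forces both $H_a$ and $H_b$ to be hyperplanes that depend only on the conditioned vectors.

A hyperplane contains at most $d-1$ vectors of the field, and $d-2$ vectors in each of these two are already placed. This leaves at most one value for the pair $(\f_{a+1},\f_{b+d-1})$. That pair is uniformly distributed over the ordered pairs of distinct unplaced vectors, and more than $n-r-d$ vectors are unplaced. Hence \eqref{relation} has probability at most $(n-r-d)^{-2}$. Summing over the sequences proves (i).

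(ii) This is the usual dimension count. For a graph with fewer than $(d-1)n-\binom d2$ edges, the squared measurements define a polynomial map from $\R^{dn}$ to a space of dimension less than $dn-\binom d2$. Its derivative has maximal rank on an open dense set. There the fibers are locally manifolds of dimension greater than $\binom d2$, so they are not contained in orbits of the orthogonal group. Choose a field in general position that lies in these finitely many open dense sets. \qed

\subsection{Proof of Theorem \ref{adaptive.thm}}\label{adaptive.pf}
For the upper bound, process the vertices in order and keep a subset whose vectors form a basis of the span of those processed. For the next vertex $i$, request its relative magnitudes to this subset. They give the projection of $\f_i$ onto the span, and hence its inner products with all earlier vectors. Comparing with $\|\f_i\|$ shows whether $i$ must join the subset. The number of requests is at most $\sum_{i=1}^n\min(i-1,d)=dn-\binom{d+1}2$.

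For the lower bound, an adversary sets all magnitudes to one and keeps two graphs $\G_0,\G_1$ on $V$, initially without edges. If $\G_0$ remains $d$-colorable after adding a requested pair, the pair is added to $\G_0$ and the answer is $\sqrt2$. Otherwise the pair is added to $\G_1$ and the answer is $0$. In the second case, the two vertices have the same color in every proper $d$-coloring of $\G_0$ from then on. Therefore every field
$$\f_i=\varepsilon_i e_{\chi(i)},\quad i\in V,$$
agrees with all answers, where $\chi$ is a proper $d$-coloring of $\G_0$ and the signs $\varepsilon_i$ are constant on the components of $\G_1$.

When the procedure stops, these fields must all have the same Gram matrix. So all proper $d$-colorings of $\G_0$ give the same partition of $V$. It has exactly $d$ classes, since otherwise a class could be split. Each class is connected in $\G_1$, since otherwise a part of it could change sign. Hence $\G_1$ has at least $n-d$ edges.

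The union of any two classes is connected in $\G_0$, since otherwise exchanging the two colors on one component would change the partition. If the classes have sizes $n_1,\ldots,n_d$, then $\G_0$ has at least
$$\sum_{l<l'}(n_l+n_{l'}-1)=(d-1)n-\binom d2$$
edges. Adding the two bounds gives $dn-\binom{d+1}2$. \qed

\end{document}
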